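# Estimating One Coefficient in Fixed-design Panel Regressions with Heavy-tailed Errors: A Fourth-moment Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Homogeneity structure learning in panel data starts from estimates of individual coefficients that must be accurate at high confidence. We study how accurate such an estimate can be. The design is an arbitrary fixed matrix with $d$ linearly independent columns, so any factors are observed. The errors are independent and centered, with a known bound on their moments of order $\nu\ge2$. For $\nu>4$, we prove that the minimax deviation of a coefficient matches Le Cam's two-point lower bound on every design, up to constant factors in the radius and in the log-confidence level. For $\nu\le4$, we prove that this is false. When $2\le\nu<4$, and the sample size and inverse failure probability are polynomial in $d$, the largest possible gap is $d^{1/\nu-1/4}$ up to logarithmic factors in the radius and level. The gap occurs for a coefficient whose standard error is stable under deleting observations, and with i.i.d. errors of known law. A polynomial gap persists for Student errors with between two and four degrees of freedom. In such designs, two homogeneity groups can be polynomially many standard errors apart and still be impossible to recover exactly. Our estimator is not claimed to be computationally efficient.

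**Keywords:** interactive effects, robust estimation, minimax lower bound, modulus of continuity, homogeneity structure

## 1. Introduction

A large panel carries many regression coefficients, and a common way to simplify it is to group those that are equal (Ke et al., 2015; Su et al., 2016). Xiao et al. (2021) studied this task under heavy-tailed errors in the interactive effects model

$$y_{it}=\alpha_i+\mathbf X_{it}^{\mathrm T}\beta_i+\mathbf f_t^{\mathrm T}\lambda_i+\varepsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T, \tag{1}$$

where $\beta_i\in\mathbb R^p$ and $\lambda_i\in\mathbb R^q$. Their procedure estimates the $M=Np$ slopes by Huber regression and then segments the sorted estimates. Its analysis rests on exponential deviation bounds for the unit-level regressions. With observed factors, each of these has the form

$$\mathbf y=\mathbf W\theta+\varepsilon,\qquad \mathbf W\in\mathbb R^{T\times d}, \tag{2}$$

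with $d=p+q+1$.

Theorem 1 of Xiao et al. (2021) assumes slightly more than two error moments, a lower bound on the smallest eigenvalue of $\mathbf W^{\mathrm T}\mathbf W/T$, and $T\ge32d^2s$, where $s$ is the log-confidence level. Its proof takes the entries of $\mathbf W$ to be bounded. Their Corollary 1 then states the rate $(\log M/T)^{1/2}$ for every slope. The model itself is much wider: it allows heavy-tailed regressors and any $d<T$, and it treats $\alpha_i$ and $\lambda_i$ as nuisance parameters. This raises the question of which designs permit an exponential bound for one coefficient when nothing is required of the others.

There is an obvious obstruction. If a few periods carry most of the information about the coefficient, a few large errors can hide it. Comparing two parameter values turns this into a lower bound. One might expect no other obstruction, because two-point bounds are sharp for linear functionals in many convex models (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009). We show that the answer depends on whether the errors have more than four moments.

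### 1.1 Our Contributions

All results concern fixed designs and independent centered errors with a known bound on the $\nu$th moment.

First, we give an upper bound for every design and every coefficient. For $\nu>4$ it matches the two-point bound up to constant factors in the radius and the level. It needs no restriction on the dimension, the entries or the leverages of the design. For $2\le\nu\le4$ it loses a factor $d^{1/\nu-1/4}$ and logarithms.

Second, we construct designs on which this loss is unavoidable. No bound with design-free constants holds at $\nu=4$, and the exponent $1/\nu-1/4$ is sharp for $\nu<4$. On these designs the coefficient can be estimated well under Gaussian errors with arbitrary outliers. Yet under a variance bound, no estimator improves on Chebyshev's inequality for least squares by more than a constant factor, over a polynomially long range of deviations.

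Third, we derive positive and negative results for recovering the homogeneity structure in (1).

### 1.2 Organization of the Paper

Section 2 defines the two-point modulus and presents the estimator. Section 3 gives the designs on which the modulus is not attainable. Section 4 returns to homogeneity learning. The proofs are in the Appendices.

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf x_S$ for the restriction of $\mathbf x$ to an index set $S$, and $\mathbf 1_t$ for the $t$th unit vector. The letters $c$ and $C$ denote positive constants that depend only on their subscripts. The matrix $\mathbf W$ has full column rank, and $V$ is its column space. The target is a coordinate of $\theta$, or any nonzero linear function of $\theta$. We regard it as a linear functional $\beta(\mu)$ of the mean $\mu=\mathbf W\theta\in V$.

## 2. Robust Estimation of One Coefficient

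In this section, we bound the minimax deviation in (2) from both sides.

### 2.1 The Two-point Modulus

**Condition 1** *The errors $\varepsilon_1,\dots,\varepsilon_T$ are independent, with $\mathbb E\varepsilon_t=0$ and $\mathbb E|\varepsilon_t|^\nu\le1$ for a given $\nu\ge2$.*

The errors may be skewed and need not share a law. Any other known moment bound reduces to this one by scaling.

**Definition 1** *The minimax deviation $R_\nu(s)$ is the infimum of those $r$ for which some estimator satisfies $\mathbb P(|\widehat\beta-\beta|>r)\le e^{-s}$ for all $\theta$ and all errors obeying Condition 1. Further, define*

$$\omega(u)=\sup\Big\{\beta(\mu):\ \mu\in V,\ \sum_{t=1}^T\log(1+\mu_t^2)\le u\Big\},$$

$$\mathrm{se}_k=\sup\big\{\beta(\mu):\ \mu\in V,\ \|\mu_{S^c}\|\le1\text{ for some }S\text{ with }|S|\le k\big\}.$$

We call $\omega$ the two-point modulus. The quantity $\mathrm{se}_0$ is the least-squares standard error under unit variance, and $\mathrm{se}_k$ is its largest value after at most $k$ periods are deleted.

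**Lemma 1** *(a) If $k\ge2u$, then $\mathrm{se}_0\sqrt u\le\omega(u)\le\mathrm{se}_k\sqrt{2u}$.*

*(b) If $s\ge3$, then $R_\nu(s)\ge\frac12\,\omega\big(s/(\nu+2)\big)$.*

Part (a) says that the modulus has Gaussian size whenever the standard error is stable under deletions. Part (b) is Le Cam's argument, applied to i.i.d. Student errors. It already shows that an eigenvalue condition alone cannot give a sub-Gaussian bound. For example, the single column $(\sqrt T,0,\dots,0)^{\mathrm T}$ has Gram matrix one and modulus $\{(e^u-1)/T\}^{1/2}$.

### 2.2 An Estimator for Arbitrary Designs

Fix $s\ge1$ and $\rho\in(0,1]$. If $\nu>4+\rho$, replace $\nu$ by $4+\rho$, which preserves Condition 1. Set

$$m_0=\lceil s+\log(12T)\rceil,\qquad D=16\,d\,m_0^2,\qquad \gamma=\frac{(4+\rho-\nu)_+}{4\nu}. \tag{3}$$

We also use $\Lambda=25s/\rho$, $m=\lceil3\Lambda\rceil$, $Z=192D^{2\gamma}$, $z=(4eZ)^{1/2}$ and $b=D^{1/\nu}$.

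**Definition 2** *Let $\mathbf g\in\mathbb R^T$ and let $j$ be a positive integer. A vector $\mathbf x$ is $(\mathbf g,j)$-regular if there is a set $J$ with $|J|\le j$ such that*

$$\max_{t\notin J}|g_tx_t|\le e\|\mathbf g\|/\sqrt j\qquad\text{and}\qquad\Big|\sum_{t\notin J}g_tx_t\Big|\le e\|\mathbf g\|\sqrt j .$$

The estimator is built in three steps.

**Step 1: Isolate the high-leverage periods**

For a set $H$ of periods, multiply the rows of $\mathbf W$ indexed by $H$ by $e^{-m_0}$, and let $\mathbf P$ be the hat matrix of the result. Start from $H=\emptyset$. As long as some $t\notin H$ has $P_{tt}>1/(4m_0)$, add one such $t$ to $H$ and update $\mathbf P$. From now on, $H$ and $\mathbf P$ denote the final values. For $t\notin H$, let $\mathbf g^{(t)}$ be the $t$th row of $\mathbf P$ with its entries in $H$ set to zero.

**Step 2: Build a family of weighted least-squares estimators**

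A *level vector* $\mathbf a$ has $T$ entries in $\{1\}\cup\{16,32,64,\dots\}$. Its support is $S(\mathbf a)=\{t:a_t>1\}$ and its cost is $\ell(\mathbf a)=\sum_t\log a_t$. Among all $\mathbf g$ with $\mathbf g^{\mathrm T}\mu=\beta(\mu)$ on $V$, let $\mathbf g^{\mathbf a}$ minimize $\sum_ta_t^2g_t^2$. Denote the minimum by $\sigma_{\mathbf a}^2$.

A *move* from $\mathbf a$ selects a nonempty set $G\subseteq H\setminus S(\mathbf a)$. It replaces each entry in $G$ by a power of two $a'_t\ge16$ satisfying

$$a'_t\,|g^{\mathbf a}_t|\ge z\,\sigma_{\mathbf a}/\sqrt{|G|}. \tag{4}$$

A level vector is *reachable* if zero or more moves lead to it from $(1,\dots,1)$. A reachable vector is *heavy* if

$$\Lambda<\ell(\mathbf a)\le|S(\mathbf a)|\log(2b)+s+4. \tag{5}$$

We say that $\mathbf x$ *carries* $\mathbf a$ if there is $F\subseteq S(\mathbf a)$ such that $\sum_{t\in F}\log a_t\ge\ell(\mathbf a)/2$ and $|x_t|>a_t/2$ for all $t\in F$.

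**Step 3: Retain the plausible residuals**

Let $\mathcal E$ be the set of $\mathbf x\in\mathbb R^T$ with the following properties.

- (E1) $\|\mathbf x\|\le e^{m_0}$, and $\mathbf x$ is $(\mathbf g^{(t)},m_0)$-regular for all $t\notin H$.
- (E2) $\prod_{t\in H}\max(1,|x_t|/b)\le e^{(s+4)/2}$.
- (E3) $\mathbf x$ is $(\mathbf g^{\mathbf a},m)$-regular for every reachable $\mathbf a$ with $\ell(\mathbf a)\le\Lambda$.
- (E4) $\mathbf x$ carries no heavy vector.

Define

$$\widehat\beta=\max\{\beta(\mu):\ \mu\in V,\ \mathbf y-\mu\in\mathcal E\}, \tag{6}$$

with $\widehat\beta=0$ if no such $\mu$ exists. The set $\mathcal E$ is compact, so $\widehat\beta$ is well defined and measurable.

**Theorem 1** *Under Condition 1, for every design, every $s\ge1$ and every $\rho\in(0,1]$, the estimator (6) satisfies*

$$|\widehat\beta-\beta|\le600\,D^{\gamma}\,\omega(75s/\rho)$$

*with probability at least $1-e^{-s}$.*

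For $\nu>4$, the choice $\rho=\min(1,\nu-4)$ gives $\gamma=0$. With Lemma 1, this yields

$$\tfrac12\,\omega\Big(\frac{s}{\nu+2}\Big)\le R_\nu(s)\le600\,\omega\Big(\frac{75s}{\min(1,\nu-4)}\Big),\qquad s\ge3. \tag{7}$$

Neither $d$ nor $T$ enters the constants. For $2\le\nu\le4$, the choice $\rho=1/\log D$ gives

$$R_\nu(s)\le700\,D^{1/\nu-1/4}\,\omega(75s\log D). \tag{8}$$

The number four comes from a count. An error of size $a$ can disturb a linear estimator at only about $a^2$ periods. If two explanations of the data differ by several such errors, one explanation must contain about half of them. This costs a factor $a^{-\nu/2}$ in probability per error, which outweighs the count when $\nu>4$.

**Remark 1** *The fixed-design theory behind Xiao et al. (2021) is due to Sun et al. (2020). Their upper bound requires bounded entries and $T\gtrsim d^2s$. Their lower bound compares two hypotheses, as does the later one of Zhou, Zhang, Zhang and Wang (2026). Zhou, Venkataramanan and Zou (2026) analyze Huber regression in high dimensions under Gaussian designs, and Ma et al. (2024) develop general lower-bound tools for minimax quantiles. Compton and Valiant (2025) give positive and negative results on attaining two-point rates in one-dimensional location models. We know of no earlier characterization like (7) for arbitrary designs.*

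**Remark 2** *Three ingredients of the proof are adapted from earlier work. Definition 2 rests on an exponential inequality of the kind used by Catoni (2012). Step 1 resembles the leverage-reducing reweighting of Cohen et al. (2015). Charging half of a discrepancy to one of two explanations is a Peierls argument, used for decoding by Dennis et al. (2002).*

## 3. Designs on Which the Two-point Bound Fails

In this section, we show that both the moment threshold in (7) and the exponent in (8) are optimal.

### 3.1 A Layered Design

Fix integers $L\ge2$ and $n\ge L^2$. Take disjoint vertex sets $U_0,\dots,U_L$ with $|U_0|=L$ and $|U_j|=n$ for $j\ge1$. The periods are the directed edges in

$$E_j=U_{j-1}\times U_j,\qquad j=1,\dots,L.$$

Let $V$ consist of the vectors $\mu$ whose inflow equals their outflow at every vertex of $U_1,\dots,U_{L-1}$. The target is the total flow $\beta(\mu)=\sum_{t\in E_1}\mu_t$. Then

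$$d=n+(L-1)n^2\le Ln^2,\qquad T=d+(L-1)n\le2d.$$

Let $\bar\mu$ equal $1/|E_j|$ on each $E_j$, and let $V_0=\{\mu\in V:\beta(\mu)=0\}$. Take $\bar\mu$ as the first column of $\mathbf W$ and a basis of $V_0$ as the remaining columns. Then $\beta=\theta_1$.

**Lemma 2** *In the layered design, $Ln/2\le\mathrm{se}_0^2\le Ln$ and $\mathrm{se}_{L-1}^2\le3Ln$. Moreover, $\omega(u)\le5\,\mathrm{se}_0\sqrt u$ for all $0\le u\le\frac12L\log n$.*

Thus deleting any $L-1$ periods raises the standard error by at most a factor $\sqrt6$. The modulus has Gaussian size up to level $\frac12L\log n$.

### 3.2 Lower Bounds

**Theorem 2** *Consider the layered design, and let $2\le\nu\le4$ and $\Delta\ge1$. There is a symmetric law obeying Condition 1 with the following property. If the errors are i.i.d. with this law, then every estimator, even one that knows the law, satisfies*

$$\sup_\theta\,\mathbb P\big(|\widehat\beta-\beta|\ge\Delta/2\big)\ge\frac1{20}\Big(1+\frac{600\Delta^\nu}{Ln}\Big)^{-1}\Big(1+\frac{600\Delta^\nu}{n^2}\Big)^{-L/2}. \tag{9}$$

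*In particular, if $n\ge100$ and $s\ge\log d$, then*

$$R_\nu(s)\ge c\,d^{1/\nu-1/4}L^{-5/4}\,\mathrm{se}_0. \tag{10}$$

The proof sends flow $\Delta$ along a random path. One explanation of the data attributes the odd edges of the path to errors, and the other attributes the even edges to errors. Each half consists of independently placed edges, so it blends in with the large errors that occur anyway. Only the first edge is unusual.

**Corollary 1** *(a) Let $\nu\ge2$. There is a constant $A$ such that $R_\nu(s)\le A\,\omega(As)$ for all designs, coefficients and $s\ge3$ if and only if $\nu>4$.*

*(b) Let $2\le\nu<4$ and $A>0$. There are designs with $d\to\infty$ and $T\le2d$ such that, at $s=\log d$,*

$$R_\nu(s)\ge d^{1/\nu-1/4}(\log d)^{-C_A}\,\omega(s\log^Ad).$$

*(c) Let $\nu=2$ and $1\le x\le\sqrt n/(50L)$. In the layered design, every estimator has*

$$\mathbb P(|\widehat\beta-\beta|\ge x\,\mathrm{se}_0)\ge10^{-5}x^{-2}$$

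*for some $\theta$ and some i.i.d. errors obeying Condition 1.*

Part (b) with $A=2$ matches (8) up to logarithmic factors. In part (c), least squares achieves $x^{-2}$ by Chebyshev's inequality, so robustification gains at most a constant factor.

The error law in Theorem 2 depends on $\Delta$. The next result obtains a polynomial gap with a fixed, standard law.

**Theorem 3** *Consider the layered design with i.i.d. Student errors having $\zeta\in(2,4)$ degrees of freedom, and suppose $n\ge C_\zeta$. Every estimator satisfies*

$$\sup_\theta\,\mathbb P\Big(|\widehat\beta-\beta|\ge c\,d^{\frac{4-\zeta}{4(\zeta+1)}}L^{-4/3}\,\mathrm{se}_0\Big)\ge\frac1{20n}.$$

This covers the laws $t_{2.1}$ and $t_3$ simulated by Xiao et al. (2021). For $\zeta>4$, Theorem 1 rules out such a gap. We do not claim that the exponent in Theorem 3 is sharp.

**Remark 3** *For i.i.d. samples, resistance to adversarial outliers is known to yield good behavior under heavy tails (Cherapanamjeri and Lee, 2025). In the layered design, heavy tails are much harder than Gaussian errors with outliers.*

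*To see this, let the errors be standard normal and let at most $(L-1)/2$ responses be replaced arbitrarily. Put $r=C\,\mathrm{se}_0(s+L\log T)^{1/2}$. By a union bound, with probability at least $1-e^{-s}$, every least-squares estimate that deletes at most $L-1$ periods, including all outliers, is within $r$ of $\beta$. Choose a number $\widehat\beta$ and a set $S_0$ of at most $(L-1)/2$ periods such that every estimate deleting a superset of $S_0$ of size at most $L-1$ is within $r$ of $\widehat\beta$. The true value and the true outlier set qualify. Deleting both $S_0$ and the outliers shows that $|\widehat\beta-\beta|\le2r$. For polylogarithmic $L$ and $s$, and $\nu<4$, this is polynomially smaller than (10).*

**Remark 4** *Random planted paths were used for Gaussian detection lower bounds by Arias-Castro et al. (2008). Here the path is split between the two hypotheses, and neither error vector contains the whole path.*

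## 4. Homogeneity Structure Learning

We now return to (1), with fixed covariates and observed factors. The homogeneity structure is the partition of the $M\ge2$ slopes according to their values. Let $\underline\beta$ be the smallest gap between two distinct values.

**Condition 2** *For every $(i,j)$, the slope $\beta_{ij}$ has $\mathrm{se}_k\le B/\sqrt T$ in the regression of unit $i$.*

This condition asks for no stability of the intercepts or the loadings.

**Corollary 2** *(a) Suppose that the errors of each unit obey Condition 1, and that Condition 2 holds with $k\ge300\rho^{-1}\log M$ for some $\rho\in(0,1]$. Let $D$ and $\gamma$ be as in (3) with $s=2\log M$. With probability at least $1-1/M$, the estimators (6) satisfy*

$$\max_{i,j}|\widehat\beta_{ij}-\beta_{ij}|\le r:=CBD^\gamma\Big(\frac{\log M}{\rho T}\Big)^{1/2}.$$

*If $\underline\beta>4r$, then on this event the partition is recovered by cutting the sorted estimates at all gaps larger than $2r$.*

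*(b) Let $2\le\nu<4$, $L\ge2$, $n\ge\max(L^2,100)$, $d=1+n+(L-1)n^2$ and $T\ge5d$. There is a design with $p=1$, $q=d-2$ and $\lambda_{\min}(\mathbf W^{\mathrm T}\mathbf W/T)>1/4$ that satisfies Condition 2 with $k=L-1$ and $B=4$. There are also a known i.i.d. error law obeying Condition 1 and a known gap*

$$\underline\beta\ge c\,d^{1/\nu-1/4}L^{-5/4}\,T^{-1/2}$$

*with the following property. For every procedure, there are loadings and slopes $\beta_i\in\{0,\underline\beta\}$ at which it recovers the partition with probability at most $2\exp\{-N/(20\sqrt d)\}$.*

For $\nu>4$, part (a) gives the rate $(\log M/T)^{1/2}$ without bounded regressors and without $T\gtrsim d^2s$. It allows any dependence between units.

Part (b) shows that this extension is false below four moments. For instance, take $N=d$ and $L=\lceil\log^2n\rceil$. Exact recovery then fails at a gap of $M^{1/\nu-1/4-o(1)}$ standard errors, however large $T$ is. The example uses a growing number of observed factors and many high-leverage periods. It does not address the estimation of latent factors.

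## Appendix A. Proof of Section 2

### A.1 Proof of Lemma 1

The first inequality in (a) follows from $\log(1+x^2)\le x^2$. For the second, suppose $\sum_t\log(1+\mu_t^2)\le u$. At most $u/\log2$ entries exceed one in absolute value. The squares of the others sum to at most $u/\log2$. This proves (a).

For (b), let $X$ have density $f(x)\propto(1+x^2)^{-h}$. By Jensen's inequality and symmetry,

$$\mathrm{KL}\{f,f(\cdot-v)\}=h\,\mathbb E\log\Big(1+\frac{v^2-2vX}{1+X^2}\Big)\le h\log(1+v^2). \tag{11}$$

Take $h=1+\nu/2$. The substitution $x\mapsto1/x$ shows that $\mathbb E|X|^\nu=1$.

Let $\mu$ attain $\omega(s/(\nu+2))$. With i.i.d. errors from $f$, the laws $P_0$ and $P_1$ of the data at the means $0$ and $\mu$ satisfy $\mathrm{KL}(P_0,P_1)\le s/2$. The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) states that $\int\min(dP_0,dP_1)\ge\frac12e^{-\mathrm{KL}(P_0,P_1)}$. Hence every test errs with probability at least $e^{-s/2}/4>e^{-s}$ under one of the two laws. This excludes every radius below $\beta(\mu)/2$. ■

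### A.2 A Trimming Lemma

**Lemma 3** *Under Condition 1, $\varepsilon$ is $(\mathbf g,j)$-regular with probability at least $1-3e^{-j}$. If $\mathbf x$ and $\mathbf x'$ are both $(\mathbf g,j)$-regular, then there is a set $J$ with $|J|\le2j$ and*

$$\Big|\sum_{t\notin J}g_t(x_t-x'_t)\Big|\le4e\|\mathbf g\|\sqrt j .$$

**Proof** We may assume $\|\mathbf g\|=1$. Put $Y_t=g_t\varepsilon_t\sqrt j/e$, so that $\sum_t\mathbb EY_t^2\le j/e^2$. Let $J=\{t:|Y_t|>1\}$. By independence,

$$\mathbb P(|J|\ge j)\le(j/e^2)^j/j!\le e^{-j}.$$

For every real $v$, we have $\exp(2v\,1_{\{|v|\le1\}})\le1+2v+e^2v^2$. Therefore $\mathbb E\exp(\pm2\sum_{t\notin J}Y_t)\le e^j$, and Markov's inequality gives $\mathbb P(|\sum_{t\notin J}Y_t|>j)\le2e^{-j}$.

For the second claim, take the union of the two exceptional sets. Each trimmed sum loses at most $j$ further terms, each of size at most $e/\sqrt j$. ■

### A.3 Proof of Theorem 1

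*Size of $H$.* Adding $t$ to $H$ multiplies the determinant of the reweighted Gram matrix by

$$1-(1-e^{-2m_0})P_{tt}\le e^{-1/(8m_0)}.$$

This determinant never falls below $e^{-2dm_0}$ times its initial value. Hence $|H|\le16dm_0^2=D$.

*Weighted standard errors.* By the Riesz representation theorem,

$$\sigma_{\mathbf a}=\sup\Big\{\beta(\mu):\ \mu\in V,\ \sum_t\mu_t^2/a_t^2\le1\Big\}.$$

Since $\log(1+\Lambda\mu_t^2)\le2\log a_t+\Lambda\mu_t^2/a_t^2$, we obtain

$$\sigma_{\mathbf a}\sqrt\Lambda\le\omega(3\Lambda)\qquad\text{whenever }\ell(\mathbf a)\le\Lambda. \tag{12}$$

Also, $\|\mathbf g^{\mathbf a}\|\le\sigma_{\mathbf a}$ for every $\mathbf a$.

*Counting reachable vectors.* Give a move the weight $\prod_{t\in G}Z(a'_t)^{-2}$. Suppose $|G|=j$. The sum of $Z(a'_t)^{-2}$ over the powers of two allowed by (4) is at most

$$\frac43\cdot\frac{Zj(g^{\mathbf a}_t)^2}{z^2\sigma_{\mathbf a}^2}=\frac{j}{3e}\cdot\frac{(g^{\mathbf a}_t)^2}{\sigma_{\mathbf a}^2}.$$

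These bounds sum over $t$ to at most $j/(3e)$. So the moves of size $j$ from $\mathbf a$ have total weight at most $\{j/(3e)\}^j/j!\le3^{-j}$, and all moves from $\mathbf a$ have total weight at most $1/2$. Weights multiply along a sequence of moves. It follows that

$$\sum_{\mathbf a\text{ reachable}}Z^{|S(\mathbf a)|}e^{-2\ell(\mathbf a)}\le2. \tag{13}$$

In particular, at most $2e^{2\Lambda}$ reachable vectors have cost at most $\Lambda$.

*Probability of $\mathcal E$.* By Markov's inequality and Lemma 3, (E1) fails for $\varepsilon$ with probability at most $Te^{-2m_0}+3Te^{-m_0}\le e^{-s}/3$. Next,

$$\mathbb E\prod_{t\in H}\max(1,|\varepsilon_t|/b)^\nu\le(1+1/D)^{|H|}\le e,$$

so (E2) fails with probability at most $e^{-s-3}$. By Lemma 3 and the count above, (E3) fails with probability at most $6e^{2\Lambda-m}\le e^{-s}/10$.

For (E4), fix a heavy $\mathbf a$ with support $S$ and cost $\ell$. Take a union bound over $F\subseteq S$, and use independence and $\nu\le5$. This gives

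$$\mathbb P(\varepsilon\text{ carries }\mathbf a)\le2^{|S|}\,2^{\nu|S|}e^{-\nu\ell/2}\le64^{|S|}\,e^{-2\ell}\,e^{-\rho\ell/2}\,e^{2\nu\gamma\ell}.$$

Here $0\le2\nu\gamma\le3/2$. The two inequalities in (5) imply

$$e^{-\rho\ell/2}\le e^{-25s/2},\qquad e^{2\nu\gamma\ell}\le(3D^{2\gamma})^{|S|}e^{3(s+4)/2}.$$

The probability is therefore at most $Z^{|S|}e^{-2\ell}e^{-s-4}$. By (13), (E4) fails with probability at most $2e^{-s-4}$. Adding the four bounds gives $\mathbb P(\varepsilon\in\mathcal E)\ge1-e^{-s}$.

*Two plausible residuals give close answers.* By (6), it remains to show that

$$|\beta(\mu)|\le600D^\gamma\omega(3\Lambda)\qquad\text{if }\mu=\mathbf x-\mathbf x'\in V\text{ and }\mathbf x,\mathbf x'\in\mathcal E. \tag{14}$$

We first bound $\mu$ outside $H$. The matrix $\mathbf P$ fixes the reweighted vector $\mu$, so for $t\notin H$,

$$\mu_t=(\mathbf g^{(t)})^{\mathrm T}\mu+e^{-m_0}\sum_{t'\in H}P_{tt'}\mu_{t'}.$$

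The $t$th row of $\mathbf P$ has norm $P_{tt}^{1/2}\le1/(2\sqrt{m_0})$. Hence the last term is at most one in absolute value, by (E1). For $t'\notin H$, we have $|P_{tt'}|\le(P_{tt}P_{t't'})^{1/2}\le1/(4m_0)$. Lemma 3 now gives

$$|\mu_t|\le2e+\tfrac12\max_{t'\notin H}|\mu_{t'}|+1.$$

Thus $|\mu_t|<16$ for all $t\notin H$.

Call $\mathbf a$ *adapted* if it is reachable and $a_t<|\mu_t|\le2a_t$ for all $t\in S(\mathbf a)$. The vector $(1,\dots,1)$ is adapted. On the support of an adapted vector, $a_t<2\max(|x_t|,|x'_t|)$. This has two consequences. First, $\mathbf x$ or $\mathbf x'$ carries $\mathbf a$. Second, (E2) for $\mathbf x$ and $\mathbf x'$ gives the upper inequality in (5). By (E4), every adapted vector must therefore have cost at most $\Lambda$.

Choose an adapted $\mathbf a$ whose support has the largest size, and write $\mathbf g=\mathbf g^{\mathbf a}$. By (E3) and Lemma 3, there is a set $J$ with $|J|\le2m$ and

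$$\Big|\sum_{t\notin J}g_t\mu_t\Big|\le4e\,\sigma_{\mathbf a}\sqrt m.$$

Let $J_1=\{t\in J\setminus S(\mathbf a):|\mu_t|>16\}$, which is a subset of $H$. On $J\setminus J_1$ we have $|\mu_t|\le16a_t$. By the Cauchy–Schwarz inequality,

$$\sum_{t\in J\setminus J_1}|g_t\mu_t|\le16\,\sigma_{\mathbf a}\sqrt{2m}.$$

We claim that the $j$th largest value of $|g_t\mu_t|$ on $J_1$ is at most $2z\sigma_{\mathbf a}/\sqrt j$. Otherwise, let $G$ index the $j$ largest values. For $t\in G$, take the power of two $a'_t$ with $a'_t<|\mu_t|\le2a'_t$. Then $a'_t\ge16$ and (4) holds. This move produces an adapted vector with larger support, a contradiction.

Summing the claim over $j\le2m$ gives $\sum_{t\in J_1}|g_t\mu_t|\le4z\sigma_{\mathbf a}\sqrt{2m}$. Altogether,

$$|\beta(\mu)|=|\mathbf g^{\mathrm T}\mu|\le(4e+16\sqrt2+4\sqrt2\,z)\,\sigma_{\mathbf a}\sqrt m .$$

Since $z\le46D^\gamma$ and $m\le4\Lambda$, (14) follows from (12). ■

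## Appendix B. Proof of Section 3

### B.1 Proof of Lemma 2

Every $\mu\in V$ sums to $\beta(\mu)$ on each $E_j$. So $\bar\mu$ has the smallest norm among the flows with $\beta=1$, and

$$\mathrm{se}_0^{-2}=\|\bar\mu\|^2=\frac1{Ln}+\frac{L-1}{n^2}\in\Big[\frac1{Ln},\frac2{Ln}\Big].$$

Let $S$ be a set of at most $L-1$ edges. Let $\mathcal U$ consist of $U_0$ and all vertices joined to it through edges of $S$, ignoring directions. Then $\mathcal U$ has at most $L-1$ vertices outside $U_0$ and does not meet $U_L$. Its edge boundary avoids $S$ and has at most $Ln+2n(L-1)\le3Ln$ edges. By conservation, $\beta(\mu)$ is a signed sum of $\mu_t$ over this boundary. Hence $\mathrm{se}_{L-1}^2\le3Ln$.

Now suppose $\sum_t\log(1+\mu_t^2)\le u\le\frac12L\log n$. The set $S=\{t:|\mu_t|>n^{1/4}\}$ has fewer than $L$ elements, so the same construction applies. Boundary edges with $|\mu_t|\le1$ contribute at most $(3Lnu/\log2)^{1/2}$. The other boundary edges contribute at most $n^{1/4}u/\log2$. Since $u\le L\sqrt n/2$, the total is at most $3.2\sqrt{Lnu}\le5\,\mathrm{se}_0\sqrt u$. ■

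### B.2 A Testing Lemma

**Lemma 4** *Let $P$ be the law of $\varepsilon$. Let $\xi$ and $\xi'$ be random vectors such that $\xi-\xi'$ is bounded, lies in $V$, and satisfies $\beta(\xi-\xi')=\Delta$. Suppose that the law of $\xi$ is within total variation distance $1/2$ of a law $Q$, that $\xi'$ has law $Q'$, and that*

$$1+\chi^2(Q,P)\le\Gamma,\qquad1+\chi^2(Q',P)\le\Gamma.$$

*Then there are priors $\Pi_0$ on $\{\beta=0\}$ and $\Pi_1$ on $\{\beta=\Delta\}$ under which every test has average error probability at least $1/(20\Gamma)$. Consequently, every estimator satisfies $\sup_\theta\mathbb P(|\widehat\beta-\beta|\ge\Delta/2)\ge1/(20\Gamma)$.*

**Proof** Let $\Pi_0$ be uniform on a large ball in $V_0$, and let $\Pi_1$ be its translate by $\Delta\bar\mu$. Draw $\mu\sim\Pi_0$ independently of $(\xi,\xi')$, and put

$$\mathbf Y=\mu+\xi=(\mu+\xi-\xi')+\xi'.$$

The law of $\mathbf Y$ is within total variation distance $1/2$ of the convolution $\Pi_0*Q$. The vector $\xi-\xi'-\Delta\bar\mu$ is bounded and lies in $V_0$. For a large enough ball, the law of $\mathbf Y$ is therefore also within distance $1/20$ of $\Pi_1*Q'$.

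Consider a test with rejection region $\mathcal R$ and error probabilities $\delta_0=(\Pi_0*P)(\mathcal R)$ and $\delta_1=(\Pi_1*P)(\mathcal R^c)$. By the Cauchy–Schwarz inequality,

$$1=\mathbb P(\mathbf Y\in\mathcal R)+\mathbb P(\mathbf Y\notin\mathcal R)\le\tfrac{11}{20}+\sqrt{\Gamma\delta_0}+\sqrt{\Gamma\delta_1}.$$

Hence $\delta_0+\delta_1\ge(9/20)^2/(2\Gamma)\ge1/(10\Gamma)$. For the last claim, use the test that rejects when $\widehat\beta\ge\Delta/2$. ■

### B.3 Proof of Theorem 2

Put $\pi=\Delta^{-\nu}/600$. Let each error take the value $j\Delta$ with probability proportional to $\pi^{|j|}$, for $j\in\mathbb Z$. Then

$$\mathbb E|\varepsilon_t|^\nu\le2\Delta^\nu\sum_{j\ge1}j^4\pi^j\le600\pi\Delta^\nu=1.$$

A shift by $\pm\Delta$ has likelihood ratio at most $1/\pi$. Its $\chi^2$-divergence from the error law is therefore at most $\kappa:=600\Delta^\nu$.

Draw $v_j$ uniformly from $U_j$ for $j=0,\dots,L$, independently of each other and of $\varepsilon$. Let $t_j=(v_{j-1},v_j)$ and

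$$\xi=\varepsilon+\Delta\sum_{j\text{ odd}}\mathbf 1_{t_j},\qquad\xi'=\varepsilon-\Delta\sum_{j\text{ even}}\mathbf 1_{t_j}.$$

Then $\xi-\xi'$ is a flow of value $\Delta$ along one path.

The odd edges depend on disjoint pairs of vertices, so they are independent and uniform in their layers. The law of $\xi$ is therefore a product over layers. In an odd layer $E_j$, its likelihood ratio is the average of $|E_j|$ single-coordinate likelihood ratios. Under $P$, these are independent with mean one and variance at most $\kappa$. The second moment of their average is at most $1+\kappa/|E_j|$. The same reasoning applies to $\xi'$ and the even layers. So Lemma 4 holds with

$$\Gamma=\Big(1+\frac\kappa{Ln}\Big)\Big(1+\frac\kappa{n^2}\Big)^{L/2}, \tag{15}$$

which proves (9).

For (10), choose $\Delta^\nu=n^2/(600L)$, which is at least one when $n\ge100$. Then $\kappa=n^2/L$ and

$$\Gamma\le(1+n/L^2)\,e^{1/2}\le n. \tag{16}$$

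Since $1/(20n)>1/d\ge e^{-s}$, we have $R_\nu(s)\ge\Delta/2$. Finally, $n^2\ge d/L$ gives

$$\frac{\Delta}{\mathrm{se}_0}\ge c\,n^{2/\nu-1/2}L^{-1/\nu-1/2}\ge c\,d^{1/\nu-1/4}L^{-5/4}. \tag{17}$$

■

### B.4 Proof of Corollary 1

(a) Sufficiency is (7). For necessity, it is enough to treat $\nu=4$, since $R_\nu\ge R_4$ when $\nu\le4$.

Given $A$, fix $L\ge\max(2,8A)$ and let $n\to\infty$. Take $s=4\log n$ and $\Delta^4=n^{2+2/L}/600$. Then (15) gives $\Gamma\le2^{L/2}n^3$, so $1/(20\Gamma)>e^{-s}$ for large $n$. Hence $R_4(s)\ge c\,n^{1/2+1/(2L)}$. On the other hand, $As\le\frac12L\log n$, so Lemma 2 gives $\omega(As)\le5(LnAs)^{1/2}$. The ratio $R_4(s)/\omega(As)$ tends to infinity.

(b) Take $L=\lceil(\log n)^{A+1}\rceil$. For large $n$, we have $n\ge L^2$ and $s\log^Ad\le\frac12L\log n$. Combine (10) with Lemma 2.

(c) Apply (9) with $\Delta=2x\,\mathrm{se}_0$. Then $\kappa/(Ln)\le2400x^2$ and $\kappa/n^2\le1/L$. Hence $20\Gamma\le20\cdot2401\,e^{1/2}x^2<10^5x^2$. ■

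### B.5 Proof of Theorem 3

We use the same random path, but let the amplitude vary between layers. Put $\tau=\sqrt n/(2L)$. Let $u_1,\dots,u_L$ be uniform on $[0,\tau]$ and independent of each other and of everything else, and set $u_0=0$.

Let $\psi_0=\bar\mu$. For $1\le j<L$, let $\psi_j$ be the average of the indicator vectors of all directed paths from $v_j$ to $U_L$. Each of these vectors satisfies $\|\psi_j\|^2\le2/n$. Define

$$\psi=\sum_{j=0}^{L-1}(u_j-u_{j+1})\psi_j,$$

$$\xi=\varepsilon+\psi+\sum_{j\text{ odd}}(\Delta+u_j)\mathbf 1_{t_j},\qquad\xi'=\varepsilon-\sum_{j\text{ even}}(\Delta+u_j)\mathbf 1_{t_j}.$$

For $1\le j<L$, the path brings an excess $u_j-u_{j+1}$ to $v_j$, and the $j$th term of $\psi$ carries it away. Hence $\xi-\xi'\in V$. Its total flow is $\Delta+u_1-u_1=\Delta$.

Let $Q$ be the law of $\xi-\psi$. We have $\|\psi\|\le L\tau\sqrt{2/n}=1/\sqrt2$. Condition on the path and the amplitudes. By (11) and scaling, the shift by $\psi$ has Kullback–Leibler divergence at most $(\zeta+1)\|\psi\|^2/(2\zeta)\le1/2$. Pinsker's inequality then shows that the law of $\xi$ is within total variation distance $1/2$ of $Q$.

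Let $f$ be the Student density and let $\bar f$ be the density of $\varepsilon_1+\Delta+u_1$. Suppose $\Delta\ge\max(1,\tau)$. For $|x|\le4\Delta$, we have $\bar f(x)\le1/\tau$ and $1/f(x)\le C\Delta^{\zeta+1}$. For $|x|>4\Delta$, we have $\bar f(x)\le2^{\zeta+1}f(x)$. Thus

$$\int\bar f^2/f\le C_0\Delta^{\zeta+1}/\tau$$

for an absolute constant $C_0$. By symmetry, the same bound holds for the negative shifts.

Choose $\Delta^{\zeta+1}=n^2\tau/(C_0L)$. Because $\zeta<4$, we have $\Delta\ge\max(1,\tau)$ once $n\ge C_\zeta$. The laws $Q$ and $Q'$ are again products over layers, so (15) holds with $\kappa=n^2/L$. By (16), $\Gamma\le n$. Finally,

$$\frac\Delta{\mathrm{se}_0}\ge c\,n^{\frac{4-\zeta}{2(\zeta+1)}}L^{-\frac2{\zeta+1}-\frac12}\ge c\,d^{\frac{4-\zeta}{4(\zeta+1)}}L^{-4/3},$$

and Lemma 4 completes the proof. ■

## Appendix C. Proof of Section 4

### C.1 Proof of Corollary 2

(a) Apply Theorem 1 and Lemma 1(a) to each slope with $s=2\log M$, and take a union bound. On the resulting event, estimates from one group differ by at most $2r$. Estimates from different groups differ by more than $2r$ and appear in the correct order.

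(b) Start from the layered design, which has $d-1$ columns and $T_1\le2(d-1)$ periods. Extend every flow by zero to $T$ periods. Let the covariate be $\sqrt T\,\mathrm{se}_0\,\bar\mu$, and let the factors be $\sqrt T$ times an orthonormal basis of $V_0$. Add an intercept, and use this design for every unit. The slope corresponding to a flow $\mu$ is $\beta(\mu)/(\sqrt T\,\mathrm{se}_0)$.

The non-intercept columns are orthogonal, have norm $\sqrt T$, and are supported on $T_1$ periods. The smallest eigenvalue of the Gram matrix is therefore at least $1-\sqrt{T_1/T}>1/4$.

Delete any $L-1$ periods. Section B.1 gives weights $\mathbf g$ on the remaining edges that represent $\beta$ and satisfy $\|\mathbf g\|^2\le3Ln$. At least $T_1$ of the added periods remain. Spread the weight $-\sum_tg_t$ evenly over them. This cancels the intercept and at most doubles $\|\mathbf g\|^2$. The slope therefore has standard error at most $\sqrt{12/T}$, so Condition 2 holds with $B=4$.

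Take the error law and the value of $\Delta$ used for (10), and put $\underline\beta=\Delta/(\sqrt T\,\mathrm{se}_0)$. The stated bound on the gap follows from (17).

Set all intercepts to zero, so that the added periods are pure noise. Independently for each unit, draw a fair label in $\{0,1\}$ and then a flow from the corresponding prior in Lemma 4. By (16), each label has Bayes error at least $1/(20n)$. The posterior factorizes over units, so the best probability of finding all labels is at most $\{1-1/(20n)\}^N$. Each partition corresponds to two label vectors, and $n\le\sqrt d$. The Bayes probability of finding the partition is thus at most $2\exp\{-N/(20\sqrt d)\}$. The same bound holds at some parameter value. ■
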